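\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\HDL}{\mathit{HDL}}
\newcommand{\LDL}{\mathit{LDL}}
\newcommand{\VLDL}{\mathit{VLDL}}
\newcommand{\TOT}{\mathit{TOT}}
\renewcommand{\phi}{\varphi}

\title{Learning Causal Models with Constraints\\ from Separately Measured Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal discovery ordinarily relies on datasets in which several variables are recorded together. We show that non-causal constraints, such as the one that makes total cholesterol the sum of its components, can replace joint measurement altogether. In an acyclic model with polynomial equations and independent additive noise, the $n+2$ one-dimensional distributions of $X_1,\dots,X_n$, $\sum_i X_i$, and $\sum_i iX_i$ generically determine the causal graph, the equations, and all moments of the noise. The constraints need not be known in advance. For $n\ge3$, a single linear constraint is not enough. More generally, we give a condition on a collection of datasets and constraints that is sufficient, and for linear constraints also necessary, for every generic model to be identifiable. For linear models with $\ell$ hidden confounders, we show that $\max(2,\ell+1)$ generic constraints suffice to recover the effect of every noise term on every variable, and that this number is optimal.
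\end{abstract}

\section{Introduction}

Methods for causal discovery examine how variables vary together, so they need someone to have measured the variables together. Often nobody has. For example, three laboratories might report the distributions of high-density ($\HDL$), low-density ($\LDL$), and very low-density ($\VLDL$) lipoprotein cholesterol in a population, each using its own sample. Their three histograms cannot establish any causal relationship, since they are consistent with the variables being independent. Now suppose that a fourth laboratory reports the distribution of total cholesterol, $\TOT$. It is still true that no two variables have been measured together. But because $\TOT=\HDL+\LDL+\VLDL$, the fourth histogram says something about how the other three variables are related. How much can be learned in this way?

Beckers, Halpern, and Hitchcock \cite{BHH23} introduced \emph{causal models with constraints} so that non-causal relationships like this one could appear alongside causal equations. One of their main motivations was to combine the findings of groups that describe a domain with different variables. They proposed, as future work, using the constraints that link different datasets to learn such a model. Here we determine when this is possible, for acyclic models with polynomial equations of arbitrary degree and independent additive noise. Under genericity assumptions stated in Section~\ref{sec:models}, we prove the following.
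\begin{itemize}
\item A simple condition on the datasets and constraints, which we call \emph{separation}, guarantees that the whole model is identifiable, including the constraints themselves. When the constraints are linear, separation is also necessary for this guarantee (Theorem~\ref{thm:main}).
\item In particular, if every variable is measured alone, then two weighted totals suffice, however large or dense the causal graph is, and one does not. If only unweighted subtotals of the $n$ variables are allowed, then the number required is $\Theta(\log n)$ (Corollary~\ref{cor:count}).
\item In linear models with $\ell$ hidden confounders, the number of generic constraints required is exactly $\max(2,\ell+1)$ (Theorem~\ref{thm:hidden}).
\end{itemize}

Learning from several datasets has been studied before. Tillman and Eberhardt \cite{TE14}, Hyttinen, Eberhardt, and Hoyer \cite{HEH12}, and Huang et al.~\cite{HZGG20} consider overlapping sets of variables, and Sturma et al.~\cite{SSDU23} consider disjoint sets of variables with shared latent causes. These approaches start from the dependence observed within each dataset, and do not use constraints between datasets. Our results apply even when no dependence is observed at all. We give a fuller comparison in Section~\ref{sec:discussion}.

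Section~\ref{sec:models} describes the models that we consider, and Section~\ref{sec:designs} defines separation and gives examples. We prove the main theorem in Section~\ref{sec:main} and treat hidden confounders in Section~\ref{sec:hidden}. Section~\ref{sec:discussion} discusses limitations and related work.

\section{Causal Models With Constraints}\label{sec:models}

In a causal model with constraints \cite{BHH23}, only some of the endogenous variables need have structural equations, and the constraints restrict which settings of the variables are possible. We work with the following probabilistic class of such models. Fix a finite set $\V$ of real-valued variables. A \emph{model} $M$ over $\V$ consists of
\begin{itemize}
\item a division of $\V$ into \emph{basic} variables $X=(X_1,\dots,X_n)$ and \emph{derived} variables $T=(T_1,\dots,T_r)$;
\item an equation $X_i=f_i(X)+U_i$ for each basic variable, where $f_i$ is a real polynomial with $f_i(0)=0$;
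\item a constraint $T_s=g_s(X)$ for each derived variable, where $g_s$ is a real polynomial; and
\item distributions for the exogenous variables $U_1,\dots,U_n$, which are independent and have finite moments of all orders.
\end{itemize}
The \emph{graph} of $M$ has an edge from $X_j$ to $X_i$ if $X_j$ occurs in $f_i$. We require it to be acyclic. A derived variable has no equation and no noise of its own. Each context $u\in\RR^n$ determines a state $P(u)\in\RR^{\V}$, and we call the polynomial map $P$ the \emph{solution map}. The context can be recovered from the state, since $u=x-f(x)$. We use primes for the corresponding parts of a second model $M'$.

Say that $M$ and $M'$ are \emph{equivalent} if $P=P'\circ\phi$, where $\phi$ permutes the coordinates and applies an invertible affine map to each, and $\phi(U)$ has the same moments as $U'$. Equivalent models allow the same states and have the same joint moments. If the noise is determined by its moments (for example, if it is bounded), then they have the same joint distribution, so no observational data can tell them apart.

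Equivalent models may disagree about which variables are basic. For example, the model with independent $X_1,X_2$ and constraint $T=X_1+X_2$ is equivalent to one where $X_1$ causes $T$ and the constraint is $X_2=T-X_1$. This is the only source of disagreement.

\begin{proposition}\label{pro:equiv}
Equivalent models with the same basic variables have the same equations, constraints, and noise moments.
\end{proposition}

\begin{proof}
We have $x_l-f'_l(x)=\alpha_l\,(x_{\pi(l)}-f_{\pi(l)}(x))+\beta_l$ for a permutation $\pi$ and constants $\alpha_l,\beta_l$. The left side depends on $x_l$, so either $\pi(l)=l$ or $X_l$ is a parent of $X_{\pi(l)}$ in $M$. By acyclicity, $\pi$ is the identity. Differentiating with respect to $x_l$ gives $\alpha_l=1$, and setting $x=0$ gives $\beta_l=0$. Thus $\phi$ is the identity and $P=P'$.
\end{proof}

In particular, such models agree on the effect of every intervention in every context, including the interventions of \cite{BHH23} that disconnect variables from their equations.

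Some models must be excluded if we are to identify anything, since linear Gaussian models are not identifiable even from the joint distribution. For an edge from $X_j$ to $X_i$, let $c_{ij}$ be the coefficient of the monomial $X_j$ in $f_i$. Let $K_0$ be the subfield of $\RR$ generated by all the other coefficients of $f$ and $g$, and let $K$ be the field generated by $K_0$ and the $c_{ij}$.

\begin{definition}
$M$ has \emph{generic equations} if the $c_{ij}$ are algebraically independent over $K_0$. It has \emph{generic noise} if the moments $E[U_i^d]$, for $1\le i\le n$ and $d\ge1$, are algebraically independent over $K$. It is \emph{generic} if it has both.
\end{definition}

Two remarks may help here.
\begin{itemize}
\item Genericity does not restrict the graph, the constraints, or the nonlinear terms of the equations. With these fixed, almost every choice of the $c_{ij}$ gives generic equations.
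\item If the noise distributions are chosen at random in such a way that every finite set of their moments has a joint density, then the noise is generic with probability 1. For example, we can give each $U_i$ a density on $[-1,1]$ that is $1/2$ plus a series in the nonconstant Legendre polynomials, with independent coefficients drawn uniformly from sufficiently small intervals.
\end{itemize}

\section{Datasets Linked by Constraints}\label{sec:designs}

A \emph{design} $\D$ is a collection of subsets of $\V$, called \emph{datasets}, whose union is $\V$. We think of each dataset as a separate sample from the same population. Two models \emph{agree on $\D$} if, for each dataset, they give its variables the same joint moments. The least informative design is the \emph{singleton design}, where every dataset has one variable.

Given the constraints of $M$, each $Y\in\V$ is a polynomial in the basic variables. Say that a dataset \emph{involves} $X_j$ if some variable in it, viewed as such a polynomial, depends on $X_j$.

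\begin{definition}
A design is \emph{separating} for a set of constraints if, for all distinct basic variables $X_j,X_i,X_k$, there are variables $Y$ and $Z$, each belonging to some dataset that involves $X_j$, such that
\[
\frac{\partial Y}{\partial X_i}\frac{\partial Z}{\partial X_k}-\frac{\partial Y}{\partial X_k}\frac{\partial Z}{\partial X_i}
\]
is not the zero polynomial.
\end{definition}

Intuitively, the datasets that involve $X_j$ must be able to tell a change in $X_i$ from a change in $X_k$. Otherwise, an effect of $X_j$ on one could be mistaken for an effect on the other. The definition does not mention the causal equations, and for linear constraints it can be checked by computing polynomially many $2\times2$ determinants. If there are no constraints and $n\ge3$, it says that every pair of variables is recorded together.

\begin{example}
To see why histograms can carry causal information, suppose that $X_1=U_1$, $X_2=aX_1+U_2$, and $T=X_1+X_2$. The $d$th cumulant $\kappa_d$ is homogeneous of degree $d$ and additive over independent summands, so
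\[
\kappa_d(T)=\kappa_d(X_2)+\bigl((1+a)^d-a^d\bigr)\,\kappa_d(X_1).
\]
Each cumulant here concerns a single variable. The case $d=2$ determines $a$, and the higher orders can be used to test the direction of the edge. In general, a constraint adds a variable without adding noise, and so yields a new relation among the moments at every order. The question is whether these relations determine the model.
\end{example}

\begin{example}
Take $\HDL$, $\LDL$, and $\VLDL$ to be basic, as in \cite{BHH23} (the example goes back to Spirtes and Scheines \cite{SS04}), and use the singleton design. If $\TOT$ is the only derived variable, then the design is not separating. The datasets that involve $\VLDL$ are $\{\VLDL\}$ and $\{\TOT\}$, and these treat $\HDL$ and $\LDL$ alike. Now add the subtotals $\LDL+\VLDL$ and $\HDL+\LDL$. Each basic variable then occurs in $\TOT$ and in a subtotal that contains exactly one of the other two, so the design is separating. As we show next, the six histograms generically determine the causal relationships among the three kinds of cholesterol.
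\end{example}

\section{A necessary and sufficient condition for learning causal models with constraints}\label{sec:main}

A model in which all the variables are basic and independent fits any data from the singleton design. We must therefore bound the number of basic variables in the competing models. We assume nothing else about them. They need not be generic, and they may have different graphs, degrees, constraints, and basic variables.

\begin{theorem}\label{thm:main}
Fix $n\ge3$ basic variables, a set of constraints, and a design $\D$.
\begin{itemize}
\item[(a)] Suppose that $\D$ is separating, and let $M$ be a generic model with these constraints. Then every model with at most $n$ basic variables that agrees with $M$ on $\D$ is equivalent to $M$. If it has the same basic variables as $M$, then it has the same graph, equations, constraints, and noise moments.
\item[(b)] Suppose that the constraints are linear and $\D$ is not separating. Then there are inequivalent linear models $M$ and $M'$ with these constraints and with different graphs, such that $M$ is generic and every dataset has the same distribution in both.
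\end{itemize}
\end{theorem}

Under the hypotheses of (a), then, the true model is, up to equivalence, the only model with the fewest equations that fits the data.

The proof of (a) has two parts. We first reduce the problem to one about entrywise powers of a Jacobian matrix, and then solve that problem. Let $B^{\circ d}$ be the result of raising each entry of a matrix or vector $B$ to the power $d$, let $\col(B)$ be the column space of $B$, and let $\ee_j$ be the $j$th standard basis vector.

\begin{proposition}\label{pro:transfer}
Suppose that $M$ has generic noise and that $M'$ agrees with $M$ on the singleton design. Let $K'$ be the field generated by the coefficients of both models. Then there is a polynomial map $\phi$ over $K'$ such that $P=P'\circ\phi$ and, for all $u\in\RR^n$ and $d\ge1$,
\[
\col\bigl(DP(u)^{\circ d}\bigr)\subseteq\col\bigl(DP'(\phi(u))^{\circ d}\bigr).
\]
\end{proposition}

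The idea is to replace the true noise by noise concentrated near $u$, where the models are approximately linear. Genericity lets us change all but finitely many moments. We preserve the remaining moments by placing infinitesimal masses infinitely far away.

\begin{proof}
\emph{Step 1: changing the high moments.}
By a \emph{moment sequence} we mean any sequence $(m_d)_{d\ge0}$ with $m_0=1$ in a field containing $\RR$. No positivity is required. Moment sequences for $U_1,\dots,U_n$ determine one for each polynomial in these variables, by expanding its powers and computing as if the $U_i$ were independent.

List the basic variables of $M'$ in causal order. The $l$th is the sum of $U'_l$ and a polynomial in $U'_1,\dots,U'_{l-1}$. So for any moment sequences assigned to these basic variables, there are unique moment sequences for $U'$ that produce them, and their entries are polynomials over $K'$ in the assigned moments. We call this \emph{fitting} $M'$.

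Given moment sequences $\mu$ for $U$, compute the moments of every variable in $M$, and fit $M'$ to the results. Let $H_{Y,d}(\mu)$ be the difference between the $d$th moments of $Y$ in the two models. This is a polynomial over $K'$ in finitely many entries of $\mu$, and it vanishes at the true moments $\mu^*$.

Write $\mu^*_{\le D}$ for the true moments of order at most $D$. The transcendence degree of $K'(\mu^*_{\le D})$ over $K(\mu^*_{\le D})$ is finite and nonincreasing in $D$. Fix $D$ beyond which it is constant. Since the noise is generic and transcendence degrees add in towers, the true moments of order greater than $D$ are algebraically independent over $K'(\mu^*_{\le D})$. It follows that
\begin{equation}\label{eq:free}
H_{Y,d}(\mu)=0\text{ for all $Y$ and $d$, whenever }\mu_{\le D}=\mu^*_{\le D}.
\end{equation}

\emph{Step 2: formal laws.}
Let $t$ be an indeterminate. A \emph{formal law} is a sum $\sum_p w_p\delta_p$ of point masses such that
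\begin{itemize}
\item the points $p$ are distinct real polynomials in $1/t$ of bounded degree;
\item the weights $w_p$ are formal power series in $\RR[[t]]$, and for each $N$, only finitely many are nonzero modulo $t^N$; and
\item $\sum_p w_p=1$.
\end{itemize}
The moments $\sum_p w_pp^d$ converge in the field $\RR((t))$ of formal Laurent series. The image of a product of formal laws under a real polynomial is a formal law, and its moments are those computed in Step 1.

We claim that a formal law is determined by its moments. Subtract two laws with the same moments, and multiply all the points by a suitable power of $t$. It then suffices to show the following: if the points $p$ are polynomials in $t$ of degree less than $b$, the weights satisfy the second condition above, and $\sum_p w_p\psi(p)=0$ for all polynomials $\psi$ over $\RR((t))$, then every $w_p$ is $0$.

We use induction on $b$. If $b=0$, the only point is $0$, and we take $\psi=1$. Otherwise, fix $c\in\RR$, a polynomial $\psi$ over $\RR[[t]]$, and $N\ge1$. By the Chinese remainder theorem, there is a $\chi\in\RR[z]$ that is $1$ modulo $(z-c)^N$ and is $0$ modulo $(z-p(0))^N$ for each of the finitely many $p$ with $p(0)\ne c$ and $w_p\not\equiv0\pmod{t^N}$. Then
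\[
0=\sum_p w_p\chi(p)\psi(p)\equiv\sum_{p:\,p(0)=c}w_p\psi(p)\pmod{t^N}.
\]
Since $N$ is arbitrary, the last sum is $0$, and by linearity this holds for all $\psi$ over $\RR((t))$. The induction hypothesis, applied to the points $(p-c)/t$ with $p(0)=c$, shows that their weights vanish. This proves the claim.

Call a formal law \emph{concentrated} if it equals $\delta_c$ modulo $t$ for some real $c$. Such a law has the form $\delta_c*(\delta_0+\rho)$, where $*$ is convolution and $\rho\equiv0\pmod t$. It has the convolution inverse $\delta_{-c}*\sum_{k\ge0}(-\rho)^{*k}$, which is again a concentrated formal law, because adding points does not increase their degree. Fitting $M'$ requires only polynomial images and deconvolutions. So if the $U_i$ have concentrated formal laws, then the fitted moment sequences for $U'$ are also those of concentrated formal laws.

\emph{Step 3: linearizing.}
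Fix $u\in\RR^n$, an index $j$, and $h\in\RR$. Give $U_i$ the formal law
\[
\delta_{u_i}+\mathbf{1}_{i=j}\,t\,(\delta_{u_j+h}-\delta_{u_j})+\sum_{q=0}^{D}w_{iq}\,\delta_{q/t^2},
\]
where the $w_{iq}$ are chosen so that the moments of orders $0,\dots,D$ are the true ones. This requires solving a Vandermonde system $\sum_q w_{iq}q^d=t^{2d}\epsilon_{id}$, where $\epsilon_{id}\in\RR[t]$ and $\epsilon_{i0}=0$. Its solution is divisible by $t^2$, so the laws are concentrated. Fit $M'$. By \eqref{eq:free} and Step 2, every variable has the same formal law in both models.

Now reduce modulo $t^2$, which removes the masses $w_{iq}$. Let $u'=\phi(u)$ be the unique context such that $P'(u')$ and $P(u)$ agree on the basic variables of $M'$; this defines a polynomial map over $K'$. The fitted law of $U'_l$ becomes $\delta_{u'_l}*(\delta_0+t\rho_l)$, where $\rho_l$ is a finite real combination of point masses. Comparing the terms of order $0$ in $t$ gives $P(u)=P'(u')$. Define
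\[
\Delta_Y(h)=P_Y(u+h\ee_j)-P_Y(u),\qquad
\Delta'_{Yl}(z)=P'_Y(u'+z\ee_l)-P'_Y(u').
\]
Comparing the terms of order $1$ gives, for every $Y\in\V$,
\begin{equation}\label{eq:first}
\delta_{\Delta_Y(h)}-\delta_0=\sum_l(\Delta'_{Yl})_*\,\rho_l,
\end{equation}
where the subscript $*$ denotes the image of a measure.

If $Y$ is the $l$th basic variable of $M'$, then $\Delta'_{Yl}(z)=z$ and $\Delta'_{Yk}=0$ for $k>l$. Solving these instances of \eqref{eq:first} in turn, we find that $\rho_l=\sum\pm\delta_{p(h)}$, where the sum runs over a finite list of signs and real polynomials $p$ with $p(0)=0$, and the list does not depend on $h$. Taking $d$th moments in \eqref{eq:first} thus gives an identity between polynomials in $h$. Comparing the coefficients of $h^d$, we get
\[
\bigl(\partial_jP_Y(u)\bigr)^d=\sum_l\bigl(\partial_lP'_Y(u')\bigr)^d\,y_l,
\qquad\text{where }y_l=\sum\pm\Bigl(\frac{dp}{dh}(0)\Bigr)^d.
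\]
Since $y_l$ does not depend on $Y$, this is the desired inclusion.
\end{proof}

Call a real matrix $B$ \emph{rigid} if every real vector $x$ such that $x^{\circ d}\in\col(B^{\circ d})$ for all sufficiently large $d$ is a multiple of a column of $B$. Separation is what makes the Jacobian of the solution map rigid.

\begin{proposition}\label{pro:rigid}
Let $n\ge3$, and let $W=(w_{sk})$ be a real $r\times n$ matrix with the following property.
\begin{itemize}
\item[{\rm (S)}] For all distinct $j,i,k$, columns $i$ and $k$ of $W$ are linearly independent when restricted to the rows $s$ with $w_{sj}\ne0$.
\end{itemize}
Let $\Lambda$ be a strictly triangular $n\times n$ matrix whose nonzero entries are algebraically independent over $\QQ(W)$, and let $A=(I-\Lambda)^{-1}$. Then $\binom{A}{WA}$ is rigid.
\end{proposition}

\begin{proof}
Write $A=(a_{kl})$ and $WA=(b_{sl})$. Say that row $s$ \emph{contains} $k$, and write $k\in s$, if $w_{sk}\ne0$. By (S), any two indices are contained in a common row.

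To treat all powers $d$ at once, we use the group ring $\ZZ[\RR^\times]$. Its elements are finite integer combinations of symbols $[\gamma]$, for nonzero reals $\gamma$, with $[\gamma][\gamma']=[\gamma\gamma']$. We put $[0]=0$ and apply $[\cdot]$ to matrices entrywise. The map $[\gamma]\mapsto\gamma^d$ is a ring homomorphism. Since Vandermonde matrices are invertible, an element that is sent to $0$ for all large $d$ is $0$.

The matrix $[A]$ is unitriangular, and hence invertible over this ring. For a vector $z$ over the ring, let
\[
L_s(z)=\sum_k[b_{sk}]\,\bigl([A]^{-1}z\bigr)_k .
\]
Suppose that $(x,\hat x)\in\RR^n\times\RR^r$ is nonzero and satisfies the hypothesis in the definition of rigidity. Then $L_s([x])=[\hat x_s]$ for all $s$. In particular, $x\ne0$.

We next formalize the idea that the entries of $\Lambda$ are small. Assign to its nonzero entries positive real degrees that are linearly independent over $\QQ$. For a nonzero polynomial over $\QQ(W)$ in these entries, let $\nu$ be the least degree of its monomials. Then $\nu$ defines a homomorphism from $\QQ(W,\Lambda)^\times$ to $(\RR,+)$. As the latter group is divisible, $\nu$ extends to a homomorphism on $\RR^\times$. Put $\nu(0)=\infty$. The entry $a_{kl}$ is a sum of one monomial for each directed path from $l$ to $k$, and different paths from $l$ have different degrees. Therefore:
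\begin{itemize}
\item[(V1)] $a_{ll}=1$, $\nu(a_{kl})>0$ for $k\ne l$, and for fixed $l$, the finite values $\nu(a_{kl})$ are distinct.
\item[(V2)] $\nu(b_{sl})=\min_{k\in s}\nu(a_{kl})$. This is $0$ if $l\in s$, and positive otherwise.
\end{itemize}
Call $\nu(\gamma)$ the \emph{level} of a term $[\gamma]$, and write $z^{(\omega)}$ for the part of $z$ at level $\omega$. By (V1), all terms of $[A]^{-1}-I$ have positive level. So, by (V2), if $z$ has no terms below level $\omega$, then neither does $L_s(z)$, and
\begin{equation}\label{eq:lowest}
L_s(z)^{(\omega)}=\sum_{k\in s}[b_{sk}]\,z_k^{(\omega)}.
\end{equation}
The \emph{weight} of an element of the ring is the sum of its coefficients.

First apply \eqref{eq:lowest} to $z=[x]$, with $\omega=\min_k\nu(x_k)$. If two indices attained the minimum, then for a row $s$ containing both, $[\hat x_s]^{(\omega)}$ would have weight at least $2$, which is impossible. So a unique index $l$ attains it. Rescale so that $x_l=1$, and let $a=(a_{kl})_k$ be column $l$ of $A$. Since $L_s([a])=[b_{sl}]$, it suffices to show that $x=a$.

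Suppose not. Let $z=[x]-[a]$, so that
\[
L_s(z)=[\hat x_s]-[b_{sl}],
\]
and now let $\omega$ be the least level of a term of $z$. We have $z_l=0$ and $\omega>0$. Define
\[
J^+=\{k: x_k\ne a_{kl},\ \nu(x_k)=\omega\},\qquad
J^-=\{k: x_k\ne a_{kl},\ \nu(a_{kl})=\omega\}.
\]
These sets are not both empty, neither contains $l$, and $|J^-|\le1$ by (V1). By \eqref{eq:lowest},
\begin{equation}\label{eq:balance}
L_s(z)^{(\omega)}=\sum_{k\in J^+,\ k\in s}[b_{sk}x_k]-\sum_{k\in J^-,\ k\in s}[b_{sk}a_{kl}].
\end{equation}
If $\nu(b_{sl})<\omega$, then the term $[b_{sl}]$ of $L_s(z)$ must cancel, so $L_s(z)=0$. This applies to every row that contains $l$, so such a row contains equally many elements of $J^+$ and $J^-$. Every index shares a row with $l$, so both sets are nonempty. Let $J^-=\{i\}$.

Suppose that $|J^+|\ge2$, and choose a row $s$ that contains two elements of $J^+$. If $i\notin s$, then \eqref{eq:balance} has weight at least $2$, which is impossible. If $i\in s$, then \eqref{eq:balance} has weight at least $1$, and $\nu(b_{sl})\le\omega$ by (V2). But if $\nu(b_{sl})<\omega$, then $L_s(z)=0$, while if $\nu(b_{sl})=\omega$, then $([\hat x_s]-[b_{sl}])^{(\omega)}$ has weight at most $0$. Both cases are contradictory.

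Thus $J^+=\{k\}$ for some $k$. A row that contains $l$ contains both $i$ and $k$ or neither. In the first case, which does occur, $b_{sk}x_k=b_{si}a_{il}$. If $k=i$, this gives $x_i=a_{il}$, contrary to the definition of $J^-$. So $l,i,k$ are distinct, and $b_{sk}b_{s'i}=b_{si}b_{s'k}$ for all rows $s,s'$ that contain all three. By algebraic independence, this is a polynomial identity in the entries of $\Lambda$. Setting them to $0$ gives $w_{sk}w_{s'i}=w_{si}w_{s'k}$. Hence columns $i$ and $k$ of $W$ are dependent on the rows that contain $l$, contradicting (S).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), let $M'$ have $n'\le n$ basic variables and agree with $M$ on $\D$. We first reduce to the singleton design. Given distinct $j,i,k$, take $Y$ and $Z$ as in the definition of separation. Take $Y_0$ and $Z_0$ that depend on $X_j$ and share a dataset with $Y$ and $Z$, respectively. For all but finitely many integers $c$, both $Y+cY_0$ and $Z+cZ_0$ depend on $X_j$, and their Jacobian determinant with respect to $(X_i,X_k)$ is not identically zero. Add two such derived variables to both models, for each triple. Each new variable is a linear function of one dataset, so the enlarged models agree on the singleton design. Moreover, $M$ is still generic. It suffices to show that the enlarged models are equivalent.

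Choose $x\in\RR^n$ whose coordinates are algebraically independent over $K'$, and let $u=x-f(x)$, which has the same property. Put $\Lambda=Df(x)$, $A=(I-\Lambda)^{-1}$, and $W=Dg(x)$, so that $B=DP(u)=\binom{A}{WA}$. The new variables ensure that $W$ satisfies (S). The entries of $\Lambda$ that correspond to edges have the form $c_{ij}$ plus an element of $K_0(x)$, and the other entries are $0$. The $c_{ij}$ are algebraically independent over $K_0(x)$, which contains the entries of $W$. So $B$ is rigid, by Proposition~\ref{pro:rigid}.

Take $\phi$ from Proposition~\ref{pro:transfer}, and let $B'=DP'(\phi(u))$. Because of their unitriangular blocks, $B^{\circ d}$ and $(B')^{\circ d}$ have ranks $n$ and $n'$. The inclusion in Proposition~\ref{pro:transfer} thus shows that $n'=n$ and that the two column spaces are equal for every $d$. By rigidity, each column of $B'$ is a multiple of a column of $B$. Since $B=B'\,D\phi(u)$ and both matrices have independent columns, $D\phi(u)$ has exactly one nonzero entry in each row and column. By the choice of $u$, the other entries of $D\phi$ vanish identically. So $\phi$ permutes the coordinates and applies a univariate polynomial to each.

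Now $P=P'\circ\phi$ has a polynomial left inverse, so $\phi$ has one too. Hence $\det D\phi$ is a nonzero constant, and the univariate polynomials are affine. Finally, $\phi(U)$ has independent coordinates and, used as the noise of $M'$, gives every variable the correct moments. By the uniqueness of fitting, it has the same moments as $U'$. So $M$ and $M'$ are equivalent. The last sentence of (a) follows from Proposition~\ref{pro:equiv}.

For (b), let $j,i,k$ be a triple for which separation fails. Then there is a nonzero pair $(a,b)$ over $K_0$ such that
\[
a\,\partial Y/\partial X_i=b\,\partial Y/\partial X_k
\]
for every variable $Y$ in a dataset that involves $X_j$. By symmetry, we can assume that $a\ne0$. Rescale the pair so that $a$ is transcendental over $K_0$. Let $N_1,\dots,N_n$ be independent random variables whose moments are algebraically independent over $K_0(a)$, and let $\tilde N$ be an independent copy of $N_j$. Define
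\[
X=N+aN_j\,\ee_i+b\tilde N\,\ee_k,\qquad
X'=N+a\tilde N\,\ee_i+bN_j\,\ee_k .
\]
Then $X$ is generated by a model $M$ whose only edge is $X_j\to X_i$, with $U_k=N_k+b\tilde N$ and $U_l=N_l$ for $l\ne k$. The moments of $U$ arise from those of $N$ by an invertible triangular substitution over $K_0(a)$, so $M$ is generic. Similarly, $X'$ is generated by a model $M'$ whose only possible edge is $X_j\to X_k$.

If $Y$ is in a dataset that involves $X_j$, then
\[
Y(X)-Y(X')=\bigl(a\,\partial Y/\partial X_i-b\,\partial Y/\partial X_k\bigr)(N_j-\tilde N)=0.
\]
Any other dataset is a function of the coordinates other than the $j$th, and exchanging $N_j$ with $\tilde N$ turns these coordinates of $X$ into those of $X'$. So every dataset has the same distribution in both models. The models are not equivalent, since $X_i$ and $X_j$ are correlated in $M$ but not in $M'$.
\end{proof}

We can now count the constraints that are needed when nothing is measured jointly. Say that a set of constraints \emph{suffices} if the conclusion of Theorem~\ref{thm:main}(a) holds for the singleton design and every generic model with these constraints.

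\begin{corollary}\label{cor:count}
Let $n\ge3$. The two constraints $T_1=\sum_iX_i$ and $T_2=\sum_iiX_i$ suffice, and no single linear constraint does. The least number of constraints of the form $T=\sum_{i\in S}X_i$ that suffice is between $\log_2n$ and $2\lceil\log_2n\rceil+1$.
\end{corollary}

\begin{proof}
For linear constraints with coefficient matrix $W$, the singleton design is separating exactly when $W$ satisfies (S). This holds for the matrix with columns $(1,i)$, and fails for every matrix with one row. If a $0/1$ matrix with $r$ rows satisfies (S), then it has at least $n-1$ distinct nonzero columns, so $2^r\ge n$. For the upper bound, label the variables by distinct strings of $\lceil\log_2n\rceil$ bits. Take the grand total and, for each position, the two subtotals determined by the bit in that position. Given $j,i,k$, some subtotal contains $j$ and exactly one of $i$ and $k$. Together with the grand total, it gives (S).
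\end{proof}

Although Theorem~\ref{thm:main} is stated in terms of all moments and of algebraic independence, finitely many moments are enough, and the conclusion survives small perturbations.

\begin{corollary}\label{cor:finite}
Under the hypotheses of Theorem~\ref{thm:main}(a), fix a bound on the degrees of the polynomials that $M$ satisfies. There is a $D$ such that every model within this bound that has the same basic variables as $M$, and the same moments of order at most $D$ in each dataset, has the same equations and constraints as $M$. This remains true, with the same $D$, if the $c_{ij}$ and the noise of $M$ are changed, provided that the changes to the $c_{ij}$ and to a certain finite set of noise moments are sufficiently small.
\end{corollary}

\begin{proof}
For each of the finitely many causal orders of $M'$, regard the $H_{Y,d}(\mu^*)$ as real polynomials in the coefficients of $M'$. By Hilbert's basis theorem, finitely many of them have the same common zeros as the whole family. These involve only finitely many moments of the datasets, and they vanish if $M'$ matches those moments. Our proof that the equations and constraints coincide used only the vanishing of the $H_{Y,d}(\mu^*)$, which gives the first statement.

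The assertion that these finite systems have no other real solutions is a first-order statement about the $c_{ij}$ and finitely many noise moments. By the Tarski--Seidenberg theorem, it depends only on the signs of finitely many nonzero polynomials over $K_0$ in these quantities. None of them vanishes at the generic model $M$, so their signs are constant nearby.
\end{proof}

\section{Hidden Confounders}\label{sec:hidden}

We now allow unmeasured common causes, for linear models. Let $N=(N_1,\dots,N_m)$ be independent random variables, where $m=n+\ell$. The first $n$ are the usual noise terms, and the remaining $\ell$ are hidden confounders. The equations are $X=\Lambda X+(I\ \ \Gamma)N$, with $\Lambda$ strictly triangular, and the constraints are $T=WX$, where $W$ has $r$ rows. Thus the state is $BN$, where
\[
A=(I-\Lambda)^{-1}(I\ \ \Gamma),\qquad B=\binom{A}{WA}.
\]
We assume that the columns of $A$ are nonzero and pairwise nonproportional; otherwise some of the $N_j$ could be dropped or merged.

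The standard approach to such models uses the joint distribution to recover $B$ up to the order and scale of its columns \cite{EK04}, and then finds the causal models that are compatible with $B$ \cite{HSKP08}. With enough constraints, histograms determine $B$ just as well. Here we take the constraints to be generic, and allow arbitrary causal coefficients. In particular, we do not assume faithfulness.

\begin{theorem}\label{thm:hidden}
Suppose that the entries of $W$ are algebraically independent over $\QQ(A)$, that the moments of the $N_j$ are finite and algebraically independent over $\QQ(A,W)$, and that $r\ge\max(2,\ell+1)$. Let $N'$ consist of at most $m$ independent random variables with finite moments, and let $B'$ be a real matrix such that each coordinate of $B'N'$ has the same moments as the corresponding coordinate of $BN$. Then $B'$ equals $B$ up to the order and scale of its columns. If $n\ge3$, then there is no $\ell$ for which the bound on $r$ can be lowered.
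\end{theorem}

We need a second criterion for rigidity.

\begin{proposition}\label{pro:rigid2}
Let $B$ have $m$ columns and consist of a matrix $C$ and two further rows $p$ and $q$ with nonzero entries. Suppose that $C$ has no zero column, and that $C^{\circ d}$ has rank at least $m-1$ for all large $d$. Suppose also that the $2m$ numbers $\log|p_j|$ and $\log|q_j|$ are linearly independent over $\QQ$ modulo the span of the numbers $\log|C_{kj}|$ with $C_{kj}\ne0$. Then $B$ is rigid.
\end{proposition}

\begin{proof}
Let $x=(x_C,x_p,x_q)$ be a nonzero vector such that $x^{\circ d}\in\col(B^{\circ d})$ for all large $d$. Then all minors of size $m+1$ of the matrix $([B]\ \ [x])$ vanish in $\ZZ[\RR^\times]$. We use this to replace $p$ and $q$ by variables, and then let the two rows approach each other.

By the independence assumption, there are homomorphisms $\alpha,\beta:\RR^\times\to\QQ^m$ that vanish on the nonzero entries of $C$ and satisfy $\alpha(p_j)=\beta(q_j)=\ee_j$ and $\alpha(q_j)=\beta(p_j)=0$. Using multi-index notation, let $c(\gamma)=|\gamma|\,|p|^{-\alpha(\gamma)}|q|^{-\beta(\gamma)}$. For an integer $d\ge1$ and positive vectors $\sigma,\tau\in\RR^m$, the map
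\[
[\gamma]\mapsto\bigl(\operatorname{sgn}(\gamma)\,c(\gamma)\bigr)^d\,\sigma^{\alpha(\gamma)}\tau^{\beta(\gamma)}
\]
defines a ring homomorphism to $\RR$.

First take $d$ large and even, and write $\bar C=C^{\circ d}$. The homomorphism sends $[B]$ to the matrix with rows $\bar C,\sigma,\tau$. It sends $[x]$ to a vector $\xi(\sigma,\tau)$, each nonzero entry of which is a positive multiple of a monomial with rational exponents. Let $z$ span the kernel of $\bar C$, with $z=0$ if the kernel is trivial. If $z\ne0$, restrict to the dense open set where $\tau\cdot z\ne0$. Then $\bar C$ and $\tau$ together have rank $m$. Since the minors vanish, there is a unique $y(\sigma,\tau)$ such that
\begin{equation}\label{eq:y}
\bar Cy=\xi_C,\qquad\tau\cdot y=\xi_q,\qquad\sigma\cdot y=\xi_p .
\end{equation}
It is determined by the first two equations, so it is smooth, even at $\sigma=\tau$.

Put $\sigma_j=\tau_je^{\varepsilon\eta_j}$, where $\eta\in\RR^m$, and expand $y=y^0+\varepsilon y^1+O(\varepsilon^2)$. By \eqref{eq:y}, $(\sigma-\tau)\cdot y=\xi_p-\xi_q$. At order $0$, this says that $\xi_p$ and $\xi_q$ have a common value $\xi_0(\tau)$ when $\sigma=\tau$. Let $\theta=\alpha(x_p)-\alpha(x_q)$, or $\theta=0$ if $x_p=x_q=0$. At order $1$, since $\eta$ is arbitrary, we get
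\[
y^0_j=\theta_j\,\xi_0/\tau_j .
\]
As $x\ne0$, we have $y^0\ne0$, so $\xi_0\ne0$. The equation $\tau\cdot y^0=\xi_0$ now gives $\sum_j\theta_j=1$. For each row $k$ of $C$, we also have
\[
\xi_k(\tau,\tau)/\xi_0(\tau)=\sum_j\bar C_{kj}\,\theta_j/\tau_j .
\]
The left side has at most one term, so the right side does too. If $\theta_j\ne0$, choose $k$ with $C_{kj}\ne0$ and compare coefficients to get
\[
\theta_j=\left(\frac{c(x_k)}{c(x_q)\,|C_{kj}|}\right)^{d}.
\]
This holds for all large even $d$, and $\theta$ does not depend on $d$, so $\theta_j=1$. Hence $\theta=\ee_l$ for some $l$.

Rescale $x$ so that $x_q=q_l$. Then $\xi_q=\tau_l$, $\xi_p=\sigma_l$, and $y^0=\ee_l$. Moreover, $\xi_k=\bar C_{kl}\,e^{\varepsilon\,\zeta_k\cdot\eta}$ for each row $k$ of $C$, where $\zeta_k=\alpha(x_k)$ if $C_{kl}\ne0$, and $\zeta_k=0$ otherwise. Now $y-\ee_l$ is orthogonal to both $\tau$ and $\sigma-\tau$, so
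\[
\sum_j\tau_jy^1_j=0,\qquad\sum_j\tau_j\eta_jy^1_j=0,\qquad(\bar Cy^1)_k=\bar C_{kl}\,\zeta_k\cdot\eta .
\]
Fix $\eta$ with distinct entries. By the third equation, $y^1=\bar y+\lambda(\tau)z$, where $\bar y$ does not depend on $\tau$. If $z=0$, the first equation gives $\bar y=0$. Otherwise, eliminating $\lambda$ from the first two equations gives
\[
\sum_{i<j}\tau_i\tau_j\,(\eta_j-\eta_i)(\bar y_iz_j-\bar y_jz_i)=0
\]
for an open set of $\tau$, so $\bar y$ is a multiple of $z$. In both cases, $\bar Cy^1=0$. This holds for a dense set of $\eta$, so every $\zeta_k$ is $0$. Thus $\xi$ is column $l$ of the image of $[B]$, identically in $\sigma$ and $\tau$. It follows that $x$ equals column $l$ of $B$ up to the signs of its entries.

To determine the signs, take $d$ large and odd. Then \eqref{eq:y} holds with $\sigma$ and $\tau$ replaced by the vectors $\tilde\sigma$ and $\tilde\tau$ obtained by giving their entries the signs of $p$ and $q$. Since $\xi_C$ is constant and $\xi_q=\tilde\tau_l$, the solution $y$ does not depend on $\sigma$. From $\tilde\sigma\cdot y=\pm\tilde\sigma_l$, we get $y=\pm\ee_l$, and from $\tilde\tau\cdot y=\tilde\tau_l$, we get $y=\ee_l$. So all the signs agree.
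\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $a_1,\dots,a_m$ be the columns of $A$. The linear forms $w\mapsto w\cdot a_j$ are pairwise nonproportional, so their $d$th powers are linearly independent for $d\ge m-1$. For such $d$, build $B^{\circ d}$ from $A^{\circ d}$, which has rank $n$, by adding one row at a time. If the rows added so far have a nonzero kernel vector, then they have one over the field that their entries generate. The next row of $W$ is algebraically independent over that field, so the next row of $B^{\circ d}$ does not annihilate this vector. Thus each row raises the rank until it reaches $m$. Since $r\ge\ell+1$, the matrix $B^{\circ d}$ has rank $m$, and it has rank at least $m-1$ without its last two rows.

The entries in the last two rows of $B$ are pairwise nonproportional linear forms in quantities that are algebraically independent over the field generated by the other rows. By unique factorization, they satisfy the independence assumption of Proposition~\ref{pro:rigid2}. So $B$ is rigid.

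Write $\kappa_d(N)$ for the vector of $d$th cumulants of the $N_j$. Equality of moments gives
\[
B^{\circ d}\kappa_d(N)=(B')^{\circ d}\kappa_d(N').
\]
The cumulants of $N$, like its moments, are algebraically independent over $\QQ(A,W)$. As in Step 1 of the proof of Proposition~\ref{pro:transfer}, the entries of $\kappa_d(N)$ are therefore algebraically independent over $K'=\QQ(A,W,B')$ for all large $d$. So every row vector over $K'$ that annihilates $(B')^{\circ d}$ also annihilates $B^{\circ d}$. That is, $\col(B^{\circ d})\subseteq\col((B')^{\circ d})$. Since $B'$ has at most $m$ columns, these spaces are equal, and $B'$ has exactly $m$ columns, no two of which are proportional. By rigidity, each is a multiple of a column of $B$, as required.

It remains to show that the bound is optimal. If $\ell\ge1$ and $r\le\ell$, let $B'$ be the identity matrix, and let $N'$ consist of independent copies of the $n+r\le m$ coordinates of $BN$. If $\ell=0$ and $r\le1$, use the models in the proof of Theorem~\ref{thm:main}(b).
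\end{proof}

\section{Discussion and Related Work}\label{sec:discussion}

We have shown that constraints can supply all the information about dependence that causal discovery needs, and we have characterized the linear constraints and designs for which they always do. Several questions remain.

First, our results concern identifiability. Corollary~\ref{cor:finite} reduces learning to solving a finite system of polynomial equations, but we have no useful bound on the order of the moments involved, and high moments are hard to estimate. It would be valuable to understand how additional constraints trade off against sample size and computation.

Second, generic noise is a stronger assumption than the non-Gaussianity used for linear models when the joint distribution is available \cite{SHHK06}. It excludes exactly symmetric noise, for example. The identifiability results for nonlinear additive noise models \cite{PMJS14}, which also use the joint distribution, do not require polynomial equations. We do not know how far either of our assumptions can be weakened.

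Third, Theorem~\ref{thm:main}(b) says that a design that is not separating fails for some graph. It may still identify other graphs. We also do not know whether separation is necessary when the constraints are nonlinear, or whether the bound in Theorem~\ref{thm:hidden} remains optimal when the competing models must have the true constraints.

We end by comparing our results with the closest earlier work. Huang et al.~\cite{HZGG20} use non-Gaussianity to learn linear models from datasets with different variables. Sturma et al.~\cite{SSDU23} recover a joint distribution from unpaired datasets by applying independent component analysis to each and matching the resulting noise distributions. They assume that each dataset is an injective linear function of the latent variables it depends on, so a one-variable dataset can depend on only one of them. Schooltink and Zennaro \cite{SZ26} give a framework for merging causal models whose variables are at different levels of detail. Recent work on batched marginal tables \cite{Batched} extracts causal information from the dependence between empirical tables computed on the same individuals, whereas we use only the population distribution of each dataset.

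Corollary~\ref{cor:count} can also be read as a finite version of the Cram\'er--Wold theorem \cite{CW36}, which says that a distribution is determined by all of its one-dimensional projections. Finite versions are known for parametric families such as Gaussian mixtures \cite{FMR24}. In network tomography, Chen and Cao \cite{CC07} use finitely many projections to recover the distributions of independent components that have been mixed by a known matrix. In our setting, the map from the noise to the observed variables is unknown and may be nonlinear, and recovering it is what yields the causal model.

\begin{thebibliography}{99}

\bibitem{BHH23}
S.~Beckers, J.~Y. Halpern, and C.~Hitchcock.
Causal models with constraints.
In \emph{Proc. Second Conference on Causal Learning and Reasoning}, 2023.

\bibitem{Batched}
Causal discovery from batched marginal tables: Information loss, sharp thresholds and finite-sample recovery.
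Preprint, arXiv:2612.47709.

\bibitem{CC07}
A.~Chen and J.~Cao.
Network tomography based on 1-D projections.
In \emph{Complex Datasets and Inverse Problems}, IMS Lecture Notes--Monograph Series 54, 2007.

\bibitem{CW36}
H.~Cram\'er and H.~Wold.
Some theorems on distribution functions.
\emph{Journal of the London Mathematical Society} 11, 1936.

\bibitem{EK04}
J.~Eriksson and V.~Koivunen.
Identifiability, separability, and uniqueness of linear ICA models.
\emph{IEEE Signal Processing Letters} 11, 2004.

\bibitem{FMR24}
R.~Fraiman, L.~Moreno, and T.~Ransford.
A Cram\'er--Wold theorem for mixtures.
arXiv:2410.22038, 2024.

\bibitem{HSKP08}
P.~O. Hoyer, S.~Shimizu, A.~J. Kerminen, and M.~Palviainen.
Estimation of causal effects using linear non-Gaussian causal models with hidden variables.
\emph{International Journal of Approximate Reasoning} 49, 2008.

\bibitem{HZGG20}
B.~Huang, K.~Zhang, M.~Gong, and C.~Glymour.
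Causal discovery from multiple data sets with non-identical variable sets.
In \emph{Proc. AAAI Conference on Artificial Intelligence}, 2020.

\bibitem{HEH12}
A.~Hyttinen, F.~Eberhardt, and P.~O. Hoyer.
Causal discovery of linear cyclic models from multiple experimental data sets with overlapping variables.
In \emph{Proc. Conference on Uncertainty in Artificial Intelligence}, 2012.

\bibitem{PMJS14}
J.~Peters, J.~M. Mooij, D.~Janzing, and B.~Sch\"olkopf.
Causal discovery with continuous additive noise models.
\emph{Journal of Machine Learning Research} 15, 2014.

\bibitem{SZ26}
W.~Schooltink and F.~M. Zennaro.
Multi-level causal embeddings.
arXiv:2602.22287, 2026.

\bibitem{SHHK06}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen.
A linear non-Gaussian acyclic model for causal discovery.
\emph{Journal of Machine Learning Research} 7, 2006.

\bibitem{SS04}
P.~Spirtes and R.~Scheines.
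Causal inference of ambiguous manipulations.
\emph{Philosophy of Science} 71, 2004.

\bibitem{SSDU23}
N.~Sturma, C.~Squires, M.~Drton, and C.~Uhler.
Unpaired multi-domain causal representation learning.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{TE14}
R.~E. Tillman and F.~Eberhardt.
Learning causal structure from multiple datasets with similar variable sets.
\emph{Behaviormetrika} 41, 2014.

\end{thebibliography}

\end{document}
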